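# The View from the Apex: How Tilted Boundaries Make Unknown Truncation Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data often reach the learner only after passing an unknown selection rule. The basic theoretical model of this problem is a $d$-dimensional Gaussian whose samples are observed only when they fall in an unknown set. If the set is defined by $k$ halfspaces, the best known algorithm with polynomial dependence on the accuracy $\varepsilon$ takes time $d^{O(k)}/\varepsilon^2$, which is polynomial only for constant $k$. Here, we remove $k$ from the exponent for halfspaces in general position. For any Boolean function of $k\le d$ halfspaces with offsets at most $B$, whose normals have least singular value $\sigma$, we estimate the mean and covariance in time $\mathrm{poly}(d,B,1/\sigma)/\varepsilon^2$, however small the survival probability. This follows from a result for arbitrary measurable cones with unknown apex, a class of infinite VC dimension and unbounded surface area. The estimator uses linear algebra on a constant number of moment tensors and never learns the set. We extend it to cones cut by a bounded number of further halfspaces, such as simplices, and prove that a polynomial dependence on the distance to the apex is necessary.

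## 1 Introduction

Most data sets have been filtered before anyone analyses them. Applicants are screened, sensors saturate, and training corpora are pruned by classifiers. Truncated statistics asks whether the original distribution can be recovered from what survives. For a Gaussian, this is possible in polynomial time given a membership oracle for the survival set, and impossible if the set is unknown and arbitrary (Daskalakis et al., 2018).

Between these extremes, efficient algorithms have required the set to be simple. For sets of Gaussian surface area $\Gamma$ and constant mass, the known running time is $d^{\mathrm{poly}(\Gamma/\varepsilon)}$ (Kontonis et al., 2019; Lee et al., 2024). Time $\mathrm{poly}(d/\varepsilon)$ was first achieved for a single halfspace and for axis-aligned boxes (Lee et al., 2024). A recent paper (arXiv:2612.08812) handles any function of $k$ halfspaces in time $d^{O(k)}/\varepsilon^2$. On the negative side, statistical query (SQ) algorithms need time $d^{\mathrm{poly}(1/\varepsilon)}$ on certain unions of rectangles (Diakonikolas et al., 2024).

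These hard instances have many exactly parallel faces. A rule that combines many different linear tests, such as a multiclass classifier, need not have any. This leaves the following question open:

> *Can a Gaussian be estimated in polynomial time when it is truncated by a growing number of unknown halfspaces in general position?*

We show that it can, for up to $d$ halfspaces combined in an arbitrary way. Their boundaries meet in a common point, and **invariance of the set under dilations about one unknown point is enough to determine the Gaussian from its low-order moments**.

## 2 Results and ideas: an informal overview

### 2.1 Gaussians truncated to a cone

Let $N=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. Its density is proportional to $e^{-U}$, where
$$U(x)=\tfrac12x^\top Px-h\cdot x,\qquad P=\Sigma^{-1},\quad h=P\mu .$$
Let $K\subseteq\mathbb R^d$ be measurable with mass $\alpha=N(K)>0$. We observe independent samples from $p=N(\,\cdot\mid K)$, and $\mathbb E$ denotes expectation under $p$. None of $\mu,\Sigma,K$ is known. We measure distances in the *standard coordinates* $z=\Sigma^{-1/2}(x-\mu)$.

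The set $K$ is a *cone with apex $x_0$* if membership is constant along every open ray from $x_0$. We assume neither convexity nor any regularity of the boundary. Examples include:

- any Boolean function of halfspaces with linearly independent normals;
- a Voronoi cell of affinely independent points;
- a decision region of a ReLU network of any depth, if the first weight matrix has full row rank and the later layers have no biases.

### 2.2 Tilting a boundary leaves a trace in low-order moments

Write $x=(y,t)$ and take $\Sigma=I$. If $K$ is a cylinder $\{y\in S\}$, the height $t$ is independent of $y$ and tells us nothing about $S$. Now tilt the walls slightly, so that $K=\{t>-R,\ y\in(1+t/R)S\}$. The height becomes weakly dependent on $y$, and their mixed moments record how mass flows through the boundary of $S$ under dilation. This flow is the unknown boundary term that otherwise obstructs integration by parts.

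To use this observation, define the dilation operator
$$Tg=\operatorname{div}\big((x-x_0)\,g\big).$$
The field $x-x_0$ never crosses the boundary of a cone. Hence $\int_KTg=0$ whenever $g$ is a polynomial times $e^{-U}$ (Lemma 6). It follows that the equations
$$\mathbb E\big[\operatorname{div}\big((x-a)f\big)-rf\big]=0\qquad\text{for all polynomials $f$ of degree at most }4\tag{1}$$
are solved by $a=x_0$ and $r=(x-x_0)\cdot\nabla U$. If we treat $a\in\mathbb R^d$ and the quadratic polynomial $r$ as free unknowns, (1) is a linear system. Its coefficients are moments of order at most six.

### 2.3 A wrong apex still gives the right Gaussian

The system (1) can have many solutions. The main point of this paper is that *every* solution satisfies $r=(x-a)\cdot\nabla U$.

Take a solution, and put $v=x_0-a$ and $\rho=r-(x-a)\cdot\nabla U$. Since $\int_KT(fe^{-U})=0$, equation (1) says that
$$\int_K(\partial_v-\rho)(fe^{-U})=0 .$$
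Split $\rho=\rho_0+\rho_1+\rho_2$ into parts homogeneous in $x-x_0$. The product rule gives the operator identities
$$\partial_v(T-1)=T\partial_v,\qquad \rho_j(T-1)=(T-1-j)\rho_j .$$
Let $\tilde\rho=\rho_0+2\rho_1+3\rho_2$, and define $f$ by $fe^{-U}=(T-1)(\tilde\rho e^{-U})$. This $f$ has degree at most four. All terms that begin with $T$ integrate to zero, including the only term that contains $v$. What remains is
$$\int_K\tilde\rho^{\,2}e^{-U}=0 .$$
So $\rho=0$. The quadratic part of $r$ is then $x^\top Px$, and its linear part is $-(Pa+h)\cdot x$. **Moments of order at most six therefore determine a Gaussian truncated to any unknown cone.**

The next section turns this calculation into an estimator that tolerates sampling error and a few hyperplanes that miss the apex.

## 3 Rigorous analysis: estimation by linear algebra on moments

**Assumption 1** (with parameters $m\ge0$ and $R\ge2$). There are a point $x_0$ and $m$ hyperplanes, all within distance $R$ of $\mu$ in standard coordinates, with the following property. On every open ray from $x_0$, membership in $K$ is constant along each segment that meets none of the hyperplanes.

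For $m=0$, this says that $K$ is a cone. In general, it covers every Boolean combination of cones with apex $x_0$ and $m$ further halfspaces.

We say that an algorithm *learns $N$* if, with probability at least $9/10$, it returns a Gaussian within total variation distance $\varepsilon\in(0,1)$ of $N$. Time counts samples and real arithmetic operations. The algorithm is given upper bounds on the parameters that appear in its running time.

**The estimator.** Let $D=(m+2)(2m+3)$. Write $\|\cdot\|$ for the Euclidean norm of the monomial coefficients of a polynomial, or of a tuple of polynomials. A *candidate* is a triple $c=(u,V^-,r)$, where

- $u$ is a homogeneous polynomial of degree $m$;
- $V^-$ is a polynomial vector field of degree at most $m$;
- $r$ is a polynomial of degree at most $m+2$.

Its vector field is $V(x)=u(x)\,x+V^-(x)$, and its *residual* is
$$\mathcal R_c(f)=\mathbb E\big[\operatorname{div}(fV)-rf\big],\qquad \deg f\le D. \tag{2}$$
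We view $\mathcal R_c$ as a vector indexed by monomials $f$. It is linear in $c$. Given a parameter $\eta>0$, the estimator proceeds as follows.

1. Centre and whiten the data using a first batch of samples.
2. Using a second batch, replace the expectation in (2) by an average to obtain $\widehat{\mathcal R}_c$.
3. Minimise $\|\widehat{\mathcal R}_c\|^2+\eta^2\|c\|^2$ subject to $\|u\|=1$, to within a factor of two.
4. Choose $\widehat U=\frac12x^\top\widehat Px-\widehat h\cdot x$, with $\widehat P$ symmetric, to minimise $\|\Pi(r-V\cdot\nabla\widehat U)\|$. Here $\Pi$ keeps the monomials of degree at least $m+1$. Return the Gaussian proportional to $e^{-\widehat U}$, mapped back to the original coordinates.

Step 3 is an eigenvector problem once $V^-$ and $r$ have been eliminated by least squares. For $m=0$ it is ridge regression. Step 4 is a least-squares problem.

### 3.1 Cones and independent halfspaces

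If $K$ is very thin, samples say little about $U$ away from $K$. We measure this by the *extrapolation constant*
$$\Lambda=\sup\big\{\|f\|_{L^2(N)}/\|f\|_{L^2(p)}:\ f\ne0,\ \deg f\le2\big\}.$$

**Proposition 1 (Arbitrary cones).** *Under Assumption 1 with $m=0$, the estimator learns $N$ in time $\mathrm{poly}(d,R,\Lambda)/\varepsilon^2$. Moreover $\Lambda=O(\alpha^{-2})$, so time $\mathrm{poly}(d,R,1/\alpha)/\varepsilon^2$ suffices.*

With many halfspaces, $\alpha$ is often exponentially small. An orthant, for instance, has mass $2^{-d}$. The next result has no dependence on $\alpha$.

**Proposition 2 (Up to $d$ halfspaces).** *In standard coordinates, let*
$$K=\big\{z:\ F\big(\operatorname{sign}(w_1\cdot z-b_1),\dots,\operatorname{sign}(w_k\cdot z-b_k)\big)=1\big\},$$
*where $F:\{\pm1\}^k\to\{0,1\}$ is any function that is not identically zero, $k\le d$, $|w_j|=1$, and $|b_j|\le B$ for some $B\ge1$. Suppose that the matrix with rows $w_j$ has least singular value $\sigma>0$. Then the estimator learns $N$ in time $\mathrm{poly}(d,B,1/\sigma)/\varepsilon^2$. The degree of the polynomial is an absolute constant.*

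**Remark 3 (Smoothed instances).** Start from any $k\le d$ unit normals, possibly all parallel, and add independent $\mathcal N(0,\xi^2I/d)$ noise to each, with $\xi\le1$. A $d\times d$ matrix $A$ with independent Gaussian entries of variance $s^2$ and arbitrary means satisfies $\Pr(\|A^{-1}\|\ge t)\le2.35\sqrt d/(st)$ (Sankar et al., 2006). Complete the normals to such a matrix. With probability $0.99$, they have least singular value $\Omega(\xi/d)$ and lengths between $\Omega(\xi/d)$ and $O(\sqrt d)$. After normalising the rows, Proposition 2 gives time $\mathrm{poly}(d,B,1/\xi)/\varepsilon^2$, for every $F$.

### 3.2 Further halfspaces and distant apices

**Proposition 4 (Cut cones).** *Under Assumption 1 with $m\ge1$, the estimator learns $N$ in time $(dmR/\alpha)^{O(m^2)}/\varepsilon^2$.*

The exponent depends only on the number of hyperplanes that miss the apex. A simplex has $d+1$ facets, of which $d$ meet at any given vertex, so it has $m=1$.

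As $R\to\infty$, cones approach cylinders over arbitrary sets. The dependence on $R$ cannot be made subpolynomial, even with unlimited computation.

**Proposition 5 (The distance to the apex matters).** *There is a constant $c>0$ such that the following holds for all $R\ge2$ and $\varepsilon\le c$. Any algorithm that learns $N$ on all instances with $d=2$, $\Sigma=I$ and $\alpha\ge c$ that satisfy Assumption 1 with $m=0$ needs at least $cR^2/\varepsilon^2$ samples.*

Table 1 compares these results with earlier work. All proofs are in Appendix A.

| Unknown set | Time | Source |
|---|---|---|
| Surface area $\Gamma$ | $d^{\mathrm{poly}(\Gamma/\varepsilon)}$ | Lee et al. (2024) |
| One halfspace, or an axis-aligned box | $\mathrm{poly}(d/\varepsilon)$ | Lee et al. (2024) |
| Any function of $k$ halfspaces | $d^{O(k)}/\varepsilon^2$ | arXiv:2612.08812 |
| Any measurable cone | $\mathrm{poly}(d,R,1/\alpha)/\varepsilon^2$ | Proposition 1 |
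| Any function of $k\le d$ independent halfspaces | $\mathrm{poly}(d,B,1/\sigma)/\varepsilon^2$ | Proposition 2 |
| Cones combined with $m$ further halfspaces | $(dmR/\alpha)^{O(m^2)}/\varepsilon^2$ | Proposition 4 |

*Table 1.* **Estimating a Gaussian with unknown mean and covariance under unknown truncation.** The first three rows are stated for constant mass $\alpha$.

## 4 Discussion: what makes an unknown truncation hard?

### 4.1 Complexity of the set and symmetry of the set

Earlier guarantees are governed by the complexity of $K$. Kontonis et al. (2019) use VC dimension for sample bounds, and surface area for an algorithm with diagonal covariance. Lee et al. (2024) allow general covariance. An intersection of $k$ halfspaces has surface area $O(\sqrt{\log k})$ by Nazarov's bound (see Klivans et al., 2008). Their algorithm then takes time $d^{\mathrm{poly}(\log k,1/\varepsilon)}$. For one halfspace, Liu et al. (2026) obtain the optimal sample complexity.

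The closest result is arXiv:2612.08812. It shows that moments of order $O(k)$ suffice when the boundary lies in the zero set of a polynomial of degree $k$. For the boundary of an orthant, that degree is $d$, whereas Proposition 2 uses moments of order eight. Their result needs no general position assumption. It is also faster than Proposition 4 when nearly all the hyperplanes have to be counted in $m$.

The rectangles in the lower bound of Diakonikolas et al. (2024) have parallel faces, so $\sigma=0$ for them. Remark 3 shows that no hardness construction with at most $d$ halfspaces and polynomially bounded offsets survives an inverse-polynomial perturbation of the normals.

### 4.2 Further related work

**Score matching on restricted domains.** For a known domain, boundary terms can be removed by a weight that vanishes on the boundary (Hyvärinen, 2007; Liu et al., 2022). Lemma 6 is an identity of this kind.

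**Shapes from moments.** Lasserre and Putinar (2015) and Bréhard et al. (2019) use Stokes' formula to obtain linear relations between moments, from which they recover algebraic boundaries and exponential-polynomial densities. Our linear system follows their approach. The new step is the commutator argument of Lemma 7. It controls all approximate solutions of the system without any test function that vanishes on the boundary of the cone.

## 5 Concluding perspectives

We have shown that a Gaussian can be recovered efficiently from a set far too complex to be learnt, provided that the set is invariant under dilations about some point. Up to $d$ halfspaces in general position always have this symmetry.

Several questions remain. We have not optimised the polynomial in Proposition 1, and the minimax dependence on $d$ is unknown to us. We do not know whether the exponent $m^2$ in Proposition 4 can be reduced to $m$. Finally, our bounds are not polynomial for polytopes with many more than $d$ facets, such as a rotated box. The same commutator argument may apply to other vector fields tangent to such boundaries.

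## A Proofs

Throughout, $C$ denotes an absolute constant whose value may change.

### A.1 Two exact identities

Write the hyperplanes of Assumption 1 as $\{\ell_j=0\}$, with $\ell_j$ affine and $|\nabla\ell_j|=1$. Let $q=\prod_{j\le m}\ell_j$, so that $q=1$ when $m=0$.

**Lemma 6.** *For every polynomial $f$, we have $\int_KT(qfe^{-U})=0$.*

*Proof.* Let $g=qfe^{-U}$. In polar coordinates $x=x_0+t\theta$,
$$t^{d-1}(Tg)(x_0+t\theta)=\partial_t\big[t^dg(x_0+t\theta)\big].$$
For almost every $\theta$, the function $t\mapsto q(x_0+t\theta)$ has finitely many zeros. By Assumption 1, $K$ meets the ray in a union of intervals whose endpoints are $0$, $\infty$ or such zeros. The function $t^dg$ vanishes at all these endpoints. Integrate over $t$ and then over $\theta$. ∎

For a candidate $c$, define its *defect* $\rho=r-V\cdot\nabla U$. Write $\rho=\sum_{j=0}^{m+2}\rho_j$, with $\rho_j$ homogeneous of degree $j$ in $x-x_0$. Set
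$$\tilde\rho=\rho_{m+1}+(m+3)\rho_{m+2},\qquad \pi(t)=\prod_{i=-1}^{m}(t+i).$$

**Lemma 7.** *The function $f=e^{U}\pi(T)\big(q^{2m+4}\tilde\rho\,e^{-U}\big)$ is a polynomial of degree at most $D$, and*
$$|\mathcal R_c(f)|=(m+2)!\;\mathbb E\big[(q^{m+2}\tilde\rho)^2\big].$$

*Proof.* The operator
$$e^UTe^{-U}=(x-x_0)\cdot\nabla+d-(x-x_0)\cdot\nabla U\tag{3}$$
maps polynomials to polynomials and raises the degree by at most two. Hence $\deg f\le m(2m+4)+(m+2)+2(m+2)=D$.

Define $Lg=\operatorname{div}(gV)-\rho g$ and $Z=\int_Ke^{-U}$. Then
$$Z\,\mathcal R_c(f)=\int_KL(fe^{-U}).$$
Split $V=\sum_{j=0}^{m+1}V_j$ into parts homogeneous in $x-x_0$. We have $L=\sum_{j=-1}^{m+2}L_j$, where
$$L_jg=\operatorname{div}(gV_{j+1})-\rho_jg$$
and parts with out-of-range indices are zero. In particular, $L_{m+1}=-\rho_{m+1}$ and $L_{m+2}=-\rho_{m+2}$ contain no derivatives.

The commutator of $T$ with multiplication by a polynomial homogeneous of degree $j$ in $x-x_0$ is $j$ times that multiplication. Also $[T,\partial_i]=-\partial_i$. Therefore $[T,L_j]=jL_j$, which gives
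$$L_j\,\pi(T)=\pi(T-j)\,L_j .$$

Let $g=q^{2m+4}\tilde\rho e^{-U}$. A first-order operator with polynomial coefficients lowers the power of $q$ by at most one. So for $1\le i\le m+2$, the function $T^{i-1}L_jg$ is $q$ times a polynomial times $e^{-U}$. By Lemma 6, $\int_KT^iL_jg=0$. Only the constant term of $\pi(T-j)$ contributes, and
$$Z\,\mathcal R_c(f)=\sum_{j=-1}^{m+2}\pi(-j)\int_KL_jg .$$
Now $\pi(-j)=0$ for $-1\le j\le m$, while $\pi(-m-1)=(-1)^m(m+2)!$ and $\pi(-m-2)=(-1)^m(m+3)!$. The sum thus equals $(-1)^{m+1}(m+2)!\int_K\tilde\rho\,g$. ∎

### A.2 Analysis of the estimator on normalised instances

Let $M\ge d+m+2$. We call an instance *$M$-normalised* if:

- **(N1)** $M^{-1}I\preceq\Sigma\preceq MI$, and $\mu$, $x_0$ and the hyperplanes are within Euclidean distance $M$ of the origin;
- **(N2)** $\mathbb E|x|^{4D}\le M^{4D}$;
- **(N3)** $\|f\|_{L^2(N)}\le M^D\|f\|_{L^2(p)}$ whenever $\deg f\le(m+1)(m+2)$.

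In this subsection, $a\lesssim b$ means $a\le M^{CD}b$. We chain only a bounded number of such inequalities. There are $M^{O(D)}$ monomials of degree at most $2D$, and $(2D)!\le M^{O(D)}$. We use three facts about polynomials of degree at most $2D$.

First, the $\ell^1$ norm of the coefficients is submultiplicative and lies within a factor $M^{O(D)}$ of $\|\cdot\|$. An affine substitution with coefficients of size $M^{O(1)}$ increases it by a factor of at most $M^{O(D)}$.

Second, (N1) implies
$$\|f\|\lesssim\|f\|_{L^2(N)}.\tag{4}$$
Indeed, we can expand $f$ in orthonormal Hermite polynomials of $\Sigma^{-1/2}(x-\mu)$, each of which has coefficient norm $M^{O(D)}$.

Third, we use Bombieri's inequality (Beauzamy et al., 1990). For a form $f=\sum_\beta a_\beta x^\beta$ of degree $n$, let $[f]^2=\sum_\beta a_\beta^2\,\beta!/n!$. Forms of degrees $n_1$ and $n_2$ satisfy
$$[f_1f_2]^2\ge\frac{n_1!\,n_2!}{(n_1+n_2)!}[f_1]^2[f_2]^2 .$$
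Note that $\|f\|^2/n!\le[f]^2\le\|f\|^2$. Iterating, and homogenising with an extra variable, we find that any polynomials whose degrees sum to $n$ satisfy
$$\Big\|\prod_if_i\Big\|\ge(n!)^{-1/2}\prod_i\|f_i\|.\tag{5}$$

**Lemma 8 (Stability).** *On an $M$-normalised instance, let $c$ be any candidate with $\|u\|=1$, and let $(\widehat P,\widehat h)$ be computed from $c$ by Step 4. Then*
$$\|\widehat P-P\|_F+|\widehat h-h|\lesssim(1+\|c\|)\,\|\mathcal R_c\|.$$

*Proof.* Let $f$ be as in Lemma 7. Each multiplication by some $\ell_j$, and each application of (3) plus a constant of size at most $M$, increases the $\ell^1$ norm by a factor $M^{O(1)}$. There are $O(D)$ such operations, so $\|f\|\lesssim\|\tilde\rho\|$.

The polynomial $q^{m+2}\tilde\rho$ has degree at most $(m+1)(m+2)$, and $\|\ell_j\|\ge1$. Using (5), then (4) and (N3), and then Lemma 7, we get
$$\|\tilde\rho\|^2\lesssim\|q^{m+2}\tilde\rho\|^2\lesssim\mathbb E\big[(q^{m+2}\tilde\rho)^2\big]\le\|\mathcal R_c\|\,\|f\|\lesssim\|\mathcal R_c\|\,\|\tilde\rho\|.$$
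Thus $\|\tilde\rho\|\lesssim\|\mathcal R_c\|$.

We obtain $\rho_{m+1}+\rho_{m+2}$ from $\tilde\rho$ by translating by $x_0$, rescaling the top-degree part, and translating back. The other $\rho_j$ have degree at most $m$. Therefore
$$\|\Pi\rho\|=\|\Pi(\rho_{m+1}+\rho_{m+2})\|\lesssim\|\mathcal R_c\|.$$

Put $A=\widehat P-P$ and $b=\widehat h-h$. Since $U$ is feasible in Step 4, the triangle inequality gives
$$\big\|\Pi\big(V\cdot(Ax-b)\big)\big\|\le2\|\Pi\rho\|.$$
The part of degree $m+2$ on the left is $u\,x^\top Ax$. By (5),
$$\|A\|_F\le\|x^\top Ax\|\lesssim\|\mathcal R_c\|.$$
The part of degree $m+1$ is $V^{[m]}\cdot Ax-u\,(b\cdot x)$, where $V^{[m]}$ is the degree-$m$ part of $V^-$. By (5) again,
$$|b|\lesssim\|u\,(b\cdot x)\|\lesssim\|\mathcal R_c\|+\|c\|\,\|A\|_F .$$
Together these bounds prove the lemma. ∎

**Lemma 9.** *On an $M$-normalised instance, Steps 2–4 with a suitable $\eta$ reach total variation error $\varepsilon$ in time $M^{O(D)}/\varepsilon^2$, with probability at least $0.95$.*

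*Proof.* Let $q_{\rm top}$ be the degree-$m$ part of $q$. By (5), $\|q_{\rm top}\|\ge(m!)^{-1/2}$. Define a candidate $c^*$ by
$$V^*=\frac{q(x)\,(x-x_0)}{\|q_{\rm top}\|},\qquad r^*=V^*\cdot\nabla U .$$
It has $\|u^*\|=1$ and $\|c^*\|\lesssim1$. By Lemma 6, $\mathcal R_{c^*}=0$.

The matrix of the linear map $c\mapsto\mathcal R_c$ has $M^{O(D)}$ entries. Each is a moment of order at most $D+m+2\le2D$, multiplied by a number of size $M^{O(1)}$. By (N2), the empirical matrix from $n$ samples has expected squared Frobenius error at most $M^{O(D)}/n$. By Markov's inequality, $n=M^{O(D)}/\eta^2$ samples ensure that, with probability $0.95$,
$$\|\widehat{\mathcal R}_c-\mathcal R_c\|\le\eta\|c\|\qquad\text{for all }c.$$

On this event, the objective of Step 3 at $c^*$ is at most $2\eta^2\|c^*\|^2$. The returned candidate therefore satisfies
$$\|c\|\le2\|c^*\|,\qquad \|\mathcal R_c\|\le\|\widehat{\mathcal R}_c\|+\eta\|c\|\le4\eta\|c^*\|.$$
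Lemma 8 gives $\Delta:=\|\widehat P-P\|_F+|\widehat h-h|\lesssim\eta$.

If $\Delta\le1/(2M)$, then $\widehat P\succeq I/(2M)$. By (N1), the Kullback–Leibler divergence between the two Gaussians is then at most $M^{O(1)}\Delta^2$. Taking $\eta=\varepsilon M^{-CD}$ with $C$ large enough and applying Pinsker's inequality proves the error bound. All matrices have size $M^{O(D)}$, which gives the running time. ∎

**Lemma 10 (Whitening).** *Let $M_0\ge d+m+R$. Suppose that, in standard coordinates, $\mathbb E|z|^{4D}\le M_0^{4D}$ and $\operatorname{Cov}_p(z)\succeq M_0^{-2}I$, and that (N3) holds with $M_0$. Then Step 1 with $CM_0^8$ samples yields an $M_0^{O(1)}$-normalised instance with probability at least $0.95$.*

*Proof.* By Chebyshev's inequality, with this probability the empirical mean $\bar z$ and covariance $S$ satisfy
$$|\bar z|\le2M_0,\qquad \tfrac12M_0^{-2}I\preceq S\preceq2M_0^2I .$$
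Whitening is affinely equivariant up to an orthogonal map. The new coordinates are therefore $OS^{-1/2}(z-\bar z)$ for some orthogonal $O$. This gives (N1) and (N2). Condition (N3) is affinely invariant. ∎

Under the hypotheses of Lemma 10, Lemma 9 shows that the estimator learns $N$ in time $M_0^{O(D)}/\varepsilon^2$. It remains to bound $M_0$ in each setting.

### A.3 Proofs of the propositions

We use the inequality of Carbery and Wright (2001): a nonzero polynomial $f$ of degree at most $j$, where $j\ge1$, satisfies
$$N\big(|f|\le t\|f\|_{L^2(N)}\big)\le Cj\,t^{1/j}.$$
For $t=(\alpha/(2Cj))^j$, this event has $p$-probability at most $1/2$. Hence
$$\|f\|_{L^2(N)}\le\sqrt2\,(2Cj/\alpha)^j\,\|f\|_{L^2(p)}.\tag{6}$$

#### A.3.1 Proof of Proposition 1

Here $D=6$. Work in standard coordinates, let $z_0$ be the apex, and put $y=z-z_0$. Lemma 6 with $f=|y|^{2j}$ gives
$$\mathbb E\big[|y|^{2j}\,y\cdot z\big]=(d+2j)\,\mathbb E|y|^{2j}.$$
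Since $y\cdot z=|y|^2+y\cdot z_0\ge(|y|^2-R^2)/2$, we obtain
$$\mathbb E|y|^{2j+2}\le(2d+4j+R^2)\,\mathbb E|y|^{2j}.$$
Consequently, whatever the mass of the cone,
$$\big(\mathbb E|z|^{24}\big)^{1/24}\le C(\sqrt d+R).\tag{7}$$

For a unit vector $v$, the polynomial $v\cdot(z-\mathbb Ez)$ has $L^2(N)$ norm at least one. So $\operatorname{Cov}_p(z)\succeq\Lambda^{-2}I$. For $m=0$, condition (N3) concerns only quadratics and holds once $M_0\ge\Lambda$. Lemma 10 thus applies with $M_0=C(d+R+\Lambda)$. The bound $\Lambda=O(\alpha^{-2})$ is (6) with $j=2$. ∎

#### A.3.2 Proof of Proposition 2

Let $W$ have rows $w_j$, and let $W^+$ be its pseudoinverse. The set $K$ is a cone with apex $W^+b$, so we may take $R=2+B\sqrt d/\sigma$. By Proposition 1, it suffices to show that $\Lambda\le\mathrm{poly}(d,B,1/\sigma)$.

Up to a null set, $K$ is a union of cells of the hyperplane arrangement. So $p$ is a mixture of the laws $p_Q=N(\cdot\mid Q)$ over cells $Q$, and it suffices to bound the extrapolation constant of each $p_Q$.

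Fix a cell $Q$. It is itself a cone, so (7) applies to $p_Q$. Call the right-hand side of (7) $M_1$, with $M_1\ge1$. The ball $G=\{|z|\le2M_1\}$ has $p_Q(G)\ge1/2$.

For $j\le k$, let $a_j=\pm W^+e_j$, with the sign chosen so that $Q+ta_j\subseteq Q$ for all $t\ge0$. Let $a_{k+1},\dots,a_d$ be an orthonormal basis of $\ker W$. Since $\sigma\le1$, all these vectors have length at most $1/\sigma$. The inverse of the matrix with columns $a_j$ has rows $\pm w_1,\dots,\pm w_k,a_{k+1},\dots,a_d$, so its norm is at most $\sqrt d$.

Put $t=\sigma/(4M_1)$. Let $a$ be a sum of at most two vectors $ta_j$, with repetition allowed. Then $Q+a\subseteq Q$ and $|a|\le1/(2M_1)$. The standard Gaussian density $\gamma$ satisfies $\gamma(z)\le e^2\gamma(z+a)$ on $G$. A change of variables gives, for every polynomial $f$,
$$\|f(\cdot+a)\mathbf 1_G\|_{L^2(p_Q)}\le e\,\|f\|_{L^2(p_Q)}.\tag{8}$$

Now let $f=\frac12z^\top Hz+v\cdot z+f_0$, with $H$ symmetric and $\|f\|_{L^2(p_Q)}=1$. Its second difference in the directions $ta_i,ta_j$ is the constant $t^2a_i^\top Ha_j$. By (8) and $p_Q(G)\ge1/2$, this constant has absolute value at most $4\sqrt2\,e<16$. Hence $\|H\|_F\le16d^2/t^2$.

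The affine part $f_1=v\cdot z+f_0$ then satisfies $\|f_1\|_{L^2(p_Q)}\le1+M_1^2\|H\|_F$. Applying (8) to its first differences gives $t|v\cdot a_j|\le8\|f_1\|_{L^2(p_Q)}$, and so $|v|\le(8d/t)\|f_1\|_{L^2(p_Q)}$. Finally, $|f_0|\le\|f_1\|_{L^2(p_Q)}+M_1|v|$.

All coefficients of $f$, and thus $\|f\|_{L^2(N)}$, are bounded by $\mathrm{poly}(d,B,1/\sigma)$. ∎

#### A.3.3 Proof of Proposition 4

Since $p\le N/\alpha$, we have $\mathbb E|z|^{4D}\le\alpha^{-1}(d+4D)^{2D}$. Inequality (6) with $j=1$ gives $\operatorname{Cov}_p(z)\succeq(\alpha/C)^2I$. With $j=(m+1)(m+2)\le D$, it gives (N3) as soon as $M_0\ge CD/\alpha$. So Lemma 10 applies with $M_0=C(d+D+R)/\alpha$. Since $D=O(m^2)$, the claim follows. ∎

#### A.3.4 Proof of Proposition 5

Write $x=(y,t)$. Put $R'=R-1\ge1$ and $\tau=4\varepsilon\le1$, and let $N_\pm=\mathcal N((\pm\tau,0),I)$. These two Gaussians are more than $2\varepsilon$ apart in total variation. The apex will be $(0,-R')$, which is within distance $R$ of both means.

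**Two soft truncations.** On the wedge $|y|<R'+t$, define
$$\varphi=\frac{R'y}{R'+t},\qquad \omega=y-\varphi=\frac{\varphi\,t}{R'} .$$
The function $\varphi$ is constant along rays from the apex, and $|\varphi|<R'$. Thus $|\omega|\le|t|$. It follows that $|\varphi|\le|y|+|t|$, and hence
$$|\omega|\le|t|\,(|y|+|t|)/R' .$$

Keep a sample from $N_\pm$ with probability $s_\pm=e^{\mp\tau\varphi}/(2\cosh\tau\varphi)$ inside the wedge, and discard it outside. The survivors have laws
$$p_\pm\propto p_0\,e^{\pm\tau\omega},\qquad\text{where } p_0\propto\gamma/\cosh(\tau\varphi)\text{ on the wedge}.$$
The box $|y|\le1/2$, $0\le t\le1$ lies in the wedge, and $|\varphi|\le1/2$ on it. So the survival probabilities $\alpha_\pm$ are bounded below by an absolute constant, and $p_0\le C\gamma$.

The reflection $y\mapsto-y$ preserves $p_0$ and changes the sign of $\omega$. Therefore
$$\mathrm{KL}(p_+\|p_-)=2\tau\,\frac{\mathbb E_{p_0}[\omega\sinh\tau\omega]}{\mathbb E_{p_0}[\cosh\tau\omega]}\le2\tau^2\,\mathbb E_{p_0}\big[\omega^2e^{|\omega|}\big]\le\frac{C\varepsilon^2}{R^2}.$$

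**From soft truncations to cones.** We use a random set, as in the impossibility result of Daskalakis et al. (2018). Divide the range of $\varphi$ into $J$ equal intervals, which divides the wedge into $J$ sectors. Form a cone $K$ by including each sector independently, with probability equal to the value of $s_\pm$ at its midpoint.

As $J\to\infty$, the largest sector mass tends to zero, so $N_\pm(K)\to\alpha_\pm$ in probability. We condition on the event $N_\pm(K)\ge\alpha_\pm/2$, whose probability tends to one.

Fix $n$. For almost every $(x_1,\dots,x_n)$ in the wedge, the points lie in distinct sectors once $J$ is large. The probability that all of them belong to $K$ then tends to $\prod_is_\pm(x_i)$. The joint density of $n$ samples, averaged over $K$, thus has lower limit at least $\prod_ip_\pm(x_i)$ almost everywhere. Both are probability densities, so Scheffé's argument gives convergence to $p_\pm^{\otimes n}$ in total variation.

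An algorithm that learns $N$ from $n$ samples identifies the sign with probability at least $9/10$. Hence $\mathrm{TV}(p_+^{\otimes n},p_-^{\otimes n})\ge4/5$. Pinsker's inequality gives $n\cdot C\varepsilon^2/R^2\ge1$, as claimed. ∎
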